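# A Short Proof of Double Robustness and the Fairness-Welfare Tradeoff for Fair Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two theorems of Kim and Zubizarreta (2023) on treatment effect estimation under fairness constraints. One concerns the doubly robust rate and normal limit of their estimator, and the other bounds the regret of the induced policy. The main step is a sign comparison in the optimality conditions, which replaces the perturbation theory of nonlinear programs and allows dependent active inequality constraints. The printed statements omit a few conditions. We supply them and show by example that each is needed.

## 1. Introduction

A fitted treatment effect often decides who is treated, so one may wish to limit how much it differs between protected groups. Kim and Zubizarreta (2023), henceforth KZ, do this with a quadratic program whose objective and constraints are both estimated. Their Theorem 3.2 describes the estimator in large samples. Their Theorem 4.2 builds on it to bound the welfare lost to fairness. The difficulty in both is that the feasible set moves with the data. We handle it directly from the optimality conditions and prove both theorems.

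### 1.1. Related Work

KZ adopt the fairness functions of Mishler and Kennedy (2021). They deduce their Theorem 3.2 from a lemma of Kim et al. (2022a) and two general theorems of Kim et al. (2022b). The second of those theorems uses the auxiliary parametric program of Shapiro (1993) and an implicit function theorem. More recently, Kim (2025) treats estimated linear constraints through local regularity of the Karush-Kuhn-Tucker (KKT) system and joint consistency of the solution and its multipliers.

The underlying stability property is classical. Daniel (1973) studies it for definite quadratic programs, and Hager and Gowda (1999) and Izmailov et al. (2013) cover degenerate nonlinear programs. When multipliers are not unique, such results typically rest on the error bound of Hoffman (1952) or the polyhedral theory built on it.

We borrow several ideas. Normalizing the error and arguing by contradiction is a standard device (e.g., Bonnans, 1994). Combining compactness with coordinatewise signs resembles the argument of Stewart (1989) for weighted least squares. Freezing the active set under strict complementarity follows Fiacco (1976). The cross-fitting calculation is the usual one (e.g., Kennedy, 2022), and the inequalities in Lemma 4.1 are due to Audibert and Tsybakov (2007).

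### 1.2. Contribution

Our contribution is a simpler argument, in three respects.

1. For the rate, we test the optimality conditions against the *limiting direction* of the error. Each multiplier term then has a favorable sign and is dropped. We need no polyhedral error bound, preliminary consistency proof, or convergence of multipliers.
2. Normality follows from Cramer's rule and the ordinary delta method.
3. The cost of fairness follows from evaluating the Lagrangian at one point, without the family of penalized programs used by KZ.

The only outside results we use are the KKT theorem for linear constraints and elementary probability, including the central limit theorem and the delta method.

We obtain every conclusion of both theorems, with the same rates and exponents. Read literally, however, the printed statements have counterexamples. We therefore add conditions (B1)–(B3) and specify which Lagrange multiplier is meant when there are several. Appendix A shows that none of these additions can be omitted.

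## 2. Setup and Framework

### 2.1. Heterogeneous Treatment Effects and Policy Learning

We observe $n$ independent copies of $Z=(Y,A,W)\sim\mathbb P$. Here $Y$ is an outcome, $A$ is a binary treatment, and $W=(S,X)$ collects a binary sensitive feature and other covariates. The potential outcomes $Y^0,Y^1$ are square integrable and satisfy consistency, no unmeasured confounding, and positivity. Write
$$\pi_a(W)=\mathbb P(A=a\mid W),\qquad \mu_a(W)=\mathbb E(Y\mid W,A=a).$$
The conditional average treatment effect is $\tau=\mu_1-\mu_0$. A policy $g(W)\in\{0,1\}$ has welfare $\mathcal U(g)=\mathbb E(Y^0)+\mathbb P(\tau g)$, which is largest at $g^*=\mathbf 1\{\tau>0\}$.

### 2.2. Motivating Example

A small error in a constraint can cause a large error in the solution. Let $S$ and $A$ be fair coins and let $X$ be uniform on $[-1,1]$, all independent. Put $Y^a=aX$, so that $\tau=X$. Suppose we fit $\beta X$ and require equal mean predictions in the two groups.

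In the population this requirement is vacuous, and the best coefficient is $1$. In a sample containing both groups, the group means of $X$ differ almost surely, which forces $\beta=0$. The estimator is inconsistent and its policy has regret $1/4$, even when $\pi_a$ and $\mu_a$ are known. Lemma 3.1 shows that such instability can arise only from linearly dependent constraints with zero tolerance.

### 2.3. Framework

Fix a bounded basis $\boldsymbol b(W)\in\mathbb R^k$, such as a continuous basis on the compact covariate space of KZ. Fix also square-integrable fairness functions $\mathrm{uf}_j$ and tolerances $\delta_j\ge0$, for $j=1,\dots,m$. Statistical parity, for instance, corresponds to $(1-S)/\mathbb E(1-S)-S/\mathbb E(S)$. Set
$$Q=\mathbb E(\boldsymbol b\boldsymbol b^\top),\qquad v=\mathbb E(\tau\boldsymbol b),\qquad c_j=\mathbb E(\mathrm{uf}_j\,\boldsymbol b),\qquad \theta=(Q,v,c_1,\dots,c_m).$$
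The risk $\mathcal R(\beta)=\mathbb E\{(Y^1-Y^0-\beta^\top\boldsymbol b)^2\}$ equals $\beta^\top Q\beta-2v^\top\beta$ plus a constant. The target $\beta^*$ minimizes it under the fairness constraints, and so solves
$$\min_{\beta\in\mathbb R^k}\ \tfrac12\beta^\top Q\beta-v^\top\beta\quad\text{subject to}\quad |c_j^\top\beta|\le\delta_j,\quad j=1,\dots,m.\tag{P}$$

The origin is always feasible. Hence, for any coefficients $\theta'=(Q',v',c_1',\dots,c_m')$ with $Q'$ symmetric and positive definite, the corresponding program has a unique solution $\beta(\theta')$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb P_n$ for the empirical measure. The mean $\mathbb Pf$ and the $L_q$ norm $\|f\|_{q,\mathbb P}$ are taken over a new observation, with the sample held fixed.

## 3. Estimation and Inference

For nuisance functions $\eta=\{\pi_a,\mu_a\}$, define
$$\varphi_a(Z;\eta)=\frac{\mathbf 1\{A=a\}}{\pi_a(W)}\{Y-\mu_a(W)\}+\mu_a(W),\qquad \phi(Z;\eta)=\varphi_1(Z;\eta)-\varphi_0(Z;\eta).$$
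Partition the sample into a fixed number of folds, independently of the data. For a fold $F$, let $\widehat\phi_F=\phi(\cdot\,;\widehat\eta)$, with $\widehat\eta$ fitted on the other folds. Put
$$\widehat Q=\mathbb P_n(\boldsymbol b\boldsymbol b^\top),\qquad \widehat v=\frac1n\sum_F\sum_{i\in F}\widehat\phi_F(Z_i)\boldsymbol b(W_i),\qquad \widehat c_j=\mathbb P_n(\widehat{\mathrm{uf}}_j\,\boldsymbol b).$$
The KZ estimator is $\widehat\beta=\beta(\widehat\theta)$. It may be defined arbitrarily when $\widehat Q$ is singular. The doubly robust rate is
$$r_n=\max_a\|\widehat\pi_a-\pi_a\|_{2,\mathbb P}\|\widehat\mu_a-\mu_a\|_{2,\mathbb P}+n^{-1/2},$$
where the maximum also runs over folds.

The assumptions of KZ, for each $a$, $j$ and fold, are as follows.

- **(A1)** $Q$ is positive definite.
- **(A2)** $\epsilon\le\widehat\pi_a\le1-\epsilon$ almost surely, for a constant $\epsilon>0$.
- **(A3)** $\|\widehat\mu_a-\mu_a\|_{2,\mathbb P}=o_{\mathbb P}(1)$ or $\|\widehat\pi_a-\pi_a\|_{2,\mathbb P}=o_{\mathbb P}(1)$.
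- **(A4)** $\|\widehat\pi_a-\pi_a\|_{2,\mathbb P}\|\widehat\mu_a-\mu_a\|_{2,\mathbb P}=o_{\mathbb P}(n^{-1/2})$.
- **(A5)** $\widehat c_j-c_j=O_{\mathbb P}(n^{-1/2})$.
- **(A6)** $\sqrt n(\widehat c_j-c_j)$ has a centered normal limit.

We add three conditions.

- **(B1)** $\|\widehat\mu_a\|_{2,\mathbb P}=O_{\mathbb P}(1)$.
- **(B2)** The vectors $c_j$ with $\delta_j=0$ are linearly independent.
- **(B3)** In probability, $\widehat\eta$ converges in $L_2(\mathbb P)$ to a fixed, possibly misspecified $\bar\eta$. Moreover, (A6) holds jointly: its vectors, stacked with $\sqrt n(\mathbb P_n-\mathbb P)\{\boldsymbol b\boldsymbol b^\top,\phi(\cdot\,;\bar\eta)\boldsymbol b\}$, have a centered normal limit.

Condition (B1) only excludes diverging regression estimates. Condition (B2) is vacuous when all tolerances are positive. Condition (B3) is used only for normality, and its second part holds whenever the $\widehat c_j$ are asymptotically linear.

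All the optimization we need is in the following deterministic lemma. The linear independence constraint qualification (LICQ) and strict complementarity (SC) are defined in Appendix B.

**Lemma 3.1.** *Assume (A1).*

*(a) Under (B2), there is $L<\infty$ such that $\|\beta(\theta')-\beta^*\|\le L\|\theta'-\theta\|$ for all $\theta'$ near $\theta$.*

*(b) Under LICQ and SC, the map $\theta'\mapsto\beta(\theta')$ is smooth near $\theta$.*

**Theorem 3.2** (KZ, Theorem 3.2). *Under (A1)–(A3), (A5), (B1) and (B2),*
$$\|\widehat\beta-\beta^*\|=O_{\mathbb P}(r_n).$$
*If (A4), (A6), (B3), LICQ and SC also hold, then $\sqrt n(\widehat\beta-\beta^*)$ has a centered normal limit.*

The main step is Lemma 3.1(a). The natural attempt is to subtract the two stationarity equations and multiply by the error $h$. For a perturbation of size $\varepsilon$, this leaves a term of order $\varepsilon$ times the change in the multipliers. Without LICQ that change need not be small, and one obtains only $\|h\|=O(\sqrt\varepsilon)$.

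We multiply instead by a limit $u$ of $h/\|h\|$. A constraint with $c_j^\top u=0$ then contributes exactly zero, and every other constraint contributes a nonnegative term.

## 4. Regret Bounds and Fairness-Welfare Tradeoff

We now turn to the policy $\widehat g=\mathbf 1\{\widehat\beta^\top\boldsymbol b>0\}$. As in KZ, we assume a margin condition: for some $0<\alpha<\infty$ and $M<\infty$,
$$\mathbb P(|\tau|\le t)\le Mt^\alpha\quad\text{for all }t\ge0.\tag{1}$$

**Lemma 4.1.** *Assume (1). For a function $f(W)$, let $g=\mathbf 1\{f>0\}$ and $e_q=\|f-\tau\|_{q,\mathbb P}$. Then*
$$\mathbb P(g\ne g^*)\le Me_\infty^\alpha,\qquad \mathcal U(g^*)-\mathcal U(g)\le Me_\infty^{1+\alpha}.$$
*For $1\le q<\infty$, we also have $\mathcal U(g^*)-\mathcal U(g)\le(M+1)\,e_q^{q(1+\alpha)/(q+\alpha)}$.*

A *Lagrange multiplier* for the fairness constraints is a vector $\lambda\ge0$ such that
$$\mathcal R(\beta^*)\le\mathcal R(\beta)+\sum_j\lambda_j(|c_j^\top\beta|-\delta_j)\quad\text{for all }\beta.\tag{2}$$
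Call it *nonredundant* if the functions $\mathrm{uf}_j$ with $\lambda_j>0$ are linearly independent in $L_2(\mathbb P)$. One always exists (Appendix B). Nonredundancy is therefore automatic when the multiplier is unique. It is also automatic when the fairness functions are linearly independent.

**Theorem 4.2** (KZ, Theorem 4.2). *Assume (A1)–(A3), (A5), (B1), (B2) and (1). Let $\lambda$ be a nonredundant multiplier, and let $\widetilde\beta=Q^{-1}v$ be the unconstrained minimizer of $\mathcal R$. Put*
$$a_q=\|\tau-\widetilde\beta^\top\boldsymbol b\|_{q,\mathbb P},\qquad R_{1,n}=\|\widehat\beta-\beta^*\|,\qquad R_2=\Big\|\sum_j\sqrt{\lambda_j}\,\mathrm{uf}_j\Big\|_{2,\mathbb P}\|\boldsymbol b\|_{2,\mathbb P}.$$
*Then $R_{1,n}=O_{\mathbb P}(r_n)$, and*

*(i) $\ \mathcal U(g^*)-\mathcal U(\widehat g)\lesssim a_\infty^{1+\alpha}+R_{1,n}^{1+\alpha}+R_2^{1+\alpha}$;*

*(ii) $\ \mathbb P(\widehat g\ne g^*)\lesssim a_\infty^{\alpha}+R_{1,n}^{\alpha}+R_2^{\alpha}$;*

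*(iii) $\ \mathcal U(g^*)-\mathcal U(\widehat g)\lesssim a_q^{p}+R_{1,n}^{p}+R_2^{p}$, for $1\le q<\infty$ and $p=q(1+\alpha)/(q+\alpha)$.*

*The constants in $\lesssim$ do not depend on $n$, $\lambda$ or the tolerances.*

The three terms account for approximation, estimation and fairness. The last sentence of the theorem matters because $R_2$ does not vary with $n$. If the constants could depend on $\lambda$, the bounds would be trivial whenever $R_2>0$.

## 5. Discussion

The proofs rely on two features of (P): the objective is a definite quadratic, and each constraint confines one linear form to an interval. The second feature gives a separate sign inequality for every constraint, which is why the multipliers need only be bounded.

The argument has two limitations. The constant in Lemma 3.1(a) comes from compactness and is not explicit. Also, as in KZ, the stochastic orders are for a fixed distribution, basis and set of tolerances. The example of Section 2.2 shows that the rate cannot in general be uniform as a tolerance tends to zero.

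## References

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

Bonnans, J. F. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.

Daniel, J. W. Stability of the solution of definite quadratic programs. *Mathematical Programming*, 5:41–53, 1973.

Fiacco, A. V. Sensitivity analysis for nonlinear programming using penalty methods. *Mathematical Programming*, 10:287–311, 1976.

Hager, W. W. and Gowda, M. S. Stability in the presence of degeneracy and error estimation. *Mathematical Programming*, 85:181–192, 1999.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Izmailov, A. F., Kurennoy, A. S., and Solodov, M. V. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Mathematical Programming*, 142:591–604, 2013.

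Kennedy, E. H. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

Kim, K. Semiparametric inference for counterfactual regression under intervention-driven shift. arXiv:2504.02694, 2025.

Kim, K. and Zubizarreta, J. R. Fair and robust estimation of heterogeneous treatment effects for policy learning. *International Conference on Machine Learning*, PMLR 202, 2023. arXiv:2306.03625.

Kim, K., Kennedy, E. H., and Zubizarreta, J. R. Doubly robust counterfactual classification. *Advances in Neural Information Processing Systems*, 2022a. arXiv:2301.06199.

Kim, K., Mishler, A., and Zubizarreta, J. R. Counterfactual mean-variance optimization. arXiv:2209.09538, version dated August 2022, 2022b.

Mishler, A. and Kennedy, E. H. FADE: Fair double ensemble learning for observable and counterfactual outcomes. arXiv:2109.00173, 2021.

Nocedal, J. and Wright, S. J. *Numerical Optimization*, 2nd edition. Springer, 2006.

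Shapiro, A. Asymptotic behavior of optimal solutions in stochastic programming. *Mathematics of Operations Research*, 18:829–845, 1993.

Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

# APPENDIX

## A. Necessity of the Added Conditions

This appendix is not used in the proofs. When $\widehat Q$ is invertible, any vector $\widehat c_j$ has the form $\mathbb P_n(\widehat{\mathrm{uf}}_j\boldsymbol b)$, with $\widehat{\mathrm{uf}}_j=\widehat c_j^\top\widehat Q^{-1}\boldsymbol b$. We may therefore specify $\widehat c_j$ directly.

**Condition (B2).** With known nuisance functions, the example of Section 2.2 satisfies (A1)–(A6) and (1). It has $a_q=0$, and $\lambda=0$ is a multiplier. Both theorems thus fail without (B2).

More generally, suppose $\sum_jw_jc_j=0$ for some $w\ne0$ supported on $\{j:\delta_j=0\}$. The estimates $\widehat c_j=c_j+n^{-1/2}w_j\beta^*$ satisfy (A5). They force $\widehat\beta$ to be orthogonal to $\sum_jw_j\widehat c_j=n^{-1/2}\|w\|^2\beta^*$, so $\|\widehat\beta-\beta^*\|\ge\|\beta^*\|$. Every program that violates (B2) and has $\beta^*\neq0$ therefore yields a counterexample to the rate.

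In the remaining case $\beta^*=0$, the rate holds without (B2). Indeed, (3) below gives $v=\sum_j\gamma_jc_j$ with $\gamma$ supported on $\{j:\delta_j=0\}$. Then (4) gives
$$\widehat\beta^\top\widehat Q\widehat\beta\le\Big(\widehat v-\sum_j\gamma_j\widehat c_j\Big)^\top\widehat\beta\lesssim\|\widehat\theta-\theta\|\,\|\widehat\beta\|.$$

**Condition (B1) and the first part of (B3).** Use the distribution of Section 2.2 with $\boldsymbol b\equiv1$ and statistical parity at tolerance $1$. Take $\widehat\pi_a=1/2$, $\widehat\mu_0=0$ and $\widehat\mu_1=X+t_n$. Then (A1)–(A6) hold, $r_n=n^{-1/2}$, and
$$\widehat\beta-\beta^*=\mathbb P_nX+t_n\mathbb P_n(1-2A).$$
For $t_n=n$ the rate fails. If $t_n$ alternates between $0$ and $1$, the two subsequences have asymptotic variances $1/3$ and $4/3$, so there is no limit law.

**The second part of (B3).** Let $\boldsymbol b=\sqrt2(S,1-S)^\top$ and $\tau=2b_1+2b_2$, with $\mathrm{uf}_j=b_j$ and $\delta_j=1$ for $j=1,2$. Then $\beta^*=(1,1)^\top$, and LICQ and SC hold. Take $\widehat c_j=(1+n^{-1/2}G_j)c_j$, where $G_1$ is standard normal and $G_2$ is $G_1$ times an independent fair sign. Assumption (A6) holds for each $j$. Both constraints remain active with probability tending to one, so $\sqrt n(\widehat\beta-\beta^*)$ converges to $-(G_1,G_2)^\top$, which is not normal.

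**Nonredundancy.** In Section 2.2, take instead $Y^a=a\{X+(2S-1)/2\}$ and $\boldsymbol b=(X,2S-1)^\top$. Let $\mathrm{uf}_1$ be the parity function, $\mathrm{uf}_2=-\mathrm{uf}_1$, and $\delta_1=\delta_2=1/2$. Then $\beta^*=(1,1/4)^\top$, and $\lambda=(1/8,1/8)$ satisfies (2). This gives $a_q=R_2=0$, whereas the regret tends to $1/64$.

## B. Formal Definitions of the Regularity Conditions

We use the KKT theorem for convex quadratic programs, which needs no constraint qualification because the constraints are linear (Nocedal and Wright, 2006, Section 16.4). For positive definite $Q$, it says that $\beta$ solves (P) if and only if some $\gamma\in\mathbb R^m$ satisfies
$$Q\beta+\sum_j\gamma_jc_j=v,\qquad |c_j^\top\beta|\le\delta_j,\qquad \gamma_jc_j^\top\beta=\delta_j|\gamma_j|\quad\text{for all }j.\tag{3}$$
Here $\gamma_j$ is the difference between the multipliers of the two inequalities $\pm c_j^\top\beta\le\delta_j$.

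**Definition B.1.** The *active set* is $I=\{j:|c_j^\top\beta^*|=\delta_j\}$. *LICQ* holds if the $c_j$, $j\in I$, are linearly independent. *SC* holds if (3) is satisfied at $\beta^*$ with $\gamma_j\ne0$ for every $j\in I$ that has $\delta_j>0$.

For positive tolerances these are the conditions of KZ. For zero tolerances they are weaker, since we count the constraint once, as an equality. Note that LICQ implies (B2), and that (3) forces $\gamma_j=0$ outside $I$.

**Existence of a nonredundant multiplier.** By (3), $\beta^*$ minimizes $\mathcal R(\beta)+2\sum_j\gamma_jc_j^\top\beta$, so $\lambda_j=2|\gamma_j|$ satisfies (2). Choose $\gamma$ with the smallest support. If $\sum_jw_jc_j=0$ for some $w\ne0$ on that support, we could move $\gamma$ along $\pm w$ until a coordinate first vanishes. This would preserve (3) and shrink the support. So the $c_j$ on the support are linearly independent, and hence so are the corresponding $\mathrm{uf}_j$.

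## C. Proofs

### C.1. Proof of Lemma 3.1

Fix $\gamma$ satisfying (3) at $\beta^*$.

**(a)** Suppose the claim is false. Then there is a sequence $\theta'\to\theta$, whose index we suppress, with solutions $\beta'$ such that
$$h=\beta'-\beta^*\ne0,\qquad \|\theta'-\theta\|=o(\|h\|).$$
Pass to a subsequence along which $h/\|h\|$ converges to a unit vector $u$. Let $\gamma'$ accompany $\beta'$ in (3).

Multiplying the first equation of (3) by $\beta'$ gives
$$\beta'^\top Q'\beta'+\sum_j\delta_j|\gamma_j'|=v'^\top\beta'.\tag{4}$$
By (A1), this bounds $\beta'$, and then every $\gamma_j'$ with $\delta_j>0$. The first equation of (3) now bounds $\sum_{\delta_j=0}\gamma_j'c_j'$. By (B2) these $c_j'$ have linearly independent limits, so all of $\gamma'$ is bounded. Subtracting the equations for $\theta'$ and $\theta$ therefore gives
$$Qh+\sum_j(\gamma_j'-\gamma_j)c_j=(v'-v)-(Q'-Q)\beta'-\sum_j\gamma_j'(c_j'-c_j)=o(\|h\|).\tag{5}$$

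For each $j$, the other two conditions in (3) give
$$(\gamma_j'-\gamma_j)(c_j'^\top\beta'-c_j^\top\beta^*)=\big(\delta_j|\gamma_j'|-\gamma_j'c_j^\top\beta^*\big)+\big(\delta_j|\gamma_j|-\gamma_jc_j'^\top\beta'\big)\ge0.$$
The second factor on the left is
$$c_j^\top h+(c_j'-c_j)^\top\beta'=\|h\|\{c_j^\top u+o(1)\}.$$
If $c_j^\top u\ne0$, it follows that eventually
$$(\gamma_j'-\gamma_j)\,c_j^\top u\ge0.$$
If $c_j^\top u=0$, the same inequality is trivial. Taking the inner product of (5) with $u/\|h\|$ and passing to the limit, we obtain $u^\top Qu\le0$. This contradicts (A1).

**(b)** Consider the square linear system in $(\beta,\xi)$
$$Q'\beta+\sum_{j\in I}\xi_jc_j'=v',\qquad c_j'^\top\beta=c_j^\top\beta^*\quad(j\in I).$$
At $\theta'=\theta$ it is solved by $\beta=\beta^*$ and $\xi_j=\gamma_j$. It is nonsingular there: a solution of the homogeneous system has $\beta^\top Q\beta=0$, so $\beta=0$, and then $\xi=0$ by LICQ. By Cramer's rule, the solution is a smooth function of $\theta'$ near $\theta$.

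With $\xi_j=0$ outside $I$, this solution satisfies (3) for $\theta'$ near $\theta$. For $j\notin I$, the strict inequality persists by continuity. For $j\in I$, the value of the constraint is unchanged, and by SC either $\delta_j=0$ or $\xi_j$ keeps the sign of $\gamma_j$. Its first component is therefore $\beta(\theta')$. ∎

### C.2. Proof of Theorem 3.2

**Rate.** By (A3) and (B1), $r_n=o_{\mathbb P}(1)$. In view of Lemma 3.1(a), it suffices to show that $\widehat\theta-\theta=O_{\mathbb P}(r_n)$. For $\widehat Q$ this is Chebyshev's inequality, and for $\widehat c_j$ it is (A5).

For $\widehat v$, write $\nu_F(f)=n^{-1}\sum_{i\in F}\{f(Z_i)-\mathbb Pf\}$, so that
$$\widehat v-v=\sum_F\nu_F(\widehat\phi_F\boldsymbol b)+\sum_F\frac{|F|}{n}\,\mathbb P\{(\widehat\phi_F-\tau)\boldsymbol b\}.\tag{6}$$
If $f$ is fitted outside $F$, Chebyshev's inequality, conditional on the partition and the other folds, gives
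$$\nu_F(f)=O_{\mathbb P}(n^{-1/2}\|f\|_{2,\mathbb P}).\tag{7}$$
By (A2) and (B1), the first sum in (6) is thus $O_{\mathbb P}(n^{-1/2})$. With $\widehat\eta$ held fixed,
$$\mathbb E\{\varphi_a(Z;\widehat\eta)\mid W\}-\mu_a=(\widehat\pi_a-\pi_a)(\widehat\mu_a-\mu_a)/\widehat\pi_a.$$
By (A2) and Cauchy-Schwarz, the norm of the second sum is at most a constant times the product term in $r_n$. This proves the rate.

**Normality.** By (A4), the second sum in (6) is now $o_{\mathbb P}(n^{-1/2})$. Put $V=|Y-\bar\mu_a|$, which is square integrable. By (A2),
$$|\varphi_a(Z;\widehat\eta)-\varphi_a(Z;\bar\eta)|\le\epsilon^{-2}|\widehat\pi_a-\bar\pi_a|\,V+\epsilon^{-1}|\widehat\mu_a-\bar\mu_a|.$$
The right side has $L_2(\mathbb P)$ norm $o_{\mathbb P}(1)$ by (B3), because for every $T>0$,
$$\|(\widehat\pi_a-\bar\pi_a)V\|_{2,\mathbb P}\le T\|\widehat\pi_a-\bar\pi_a\|_{2,\mathbb P}+\|V\mathbf 1\{V>T\}\|_{2,\mathbb P}.$$
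Applying (7) to $\{\widehat\phi_F-\phi(\cdot\,;\bar\eta)\}\boldsymbol b$ turns (6) into
$$\widehat v-v=(\mathbb P_n-\mathbb P)\{\phi(\cdot\,;\bar\eta)\boldsymbol b\}+o_{\mathbb P}(n^{-1/2}).$$
Hence $\sqrt n(\widehat\theta-\theta)$ has a centered normal limit by (B3). Lemma 3.1(b) and the delta method give the same for $\sqrt n(\widehat\beta-\beta^*)$. ∎

### C.3. Proof of Lemma 4.1

The regret equals $\mathbb P(|\tau|\mathbf 1\{g\ne g^*\})$, and $g\ne g^*$ implies $|\tau|\le|f-\tau|$. The first two bounds follow from (1) with $t=e_\infty$.

For the third, we may assume $0<e_q<\infty$. For every $t>0$ we have, pointwise,
$$|\tau|\mathbf 1\{g\ne g^*\}\le t\,\mathbf 1\{|\tau|\le t\}+t^{1-q}|f-\tau|^q.$$
The regret is thus at most $Mt^{1+\alpha}+t^{1-q}e_q^q$. Take $t=e_q^{q/(q+\alpha)}$. ∎

### C.4. Proof of Theorem 4.2

Theorem 3.2 gives $R_{1,n}=O_{\mathbb P}(r_n)$.

Let $\sigma>0$ be the least eigenvalue of $Q$, and let $\rho=\max_j|c_j^\top\widetilde\beta|$. Let $\kappa>0$ be a lower bound for the eigenvalues of the Gram matrices of the finitely many linearly independent subfamilies of $\{\mathrm{uf}_j\}$. None of these constants involves $n$, $\lambda$ or the tolerances.

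Take $\beta=\widetilde\beta$ in (2) and use nonredundancy:
$$\sigma\|\beta^*-\widetilde\beta\|^2\le\mathcal R(\beta^*)-\mathcal R(\widetilde\beta)\le\rho\sum_j\lambda_j\le\frac{\rho}{\kappa}\Big\|\sum_j\sqrt{\lambda_j}\,\mathrm{uf}_j\Big\|_{2,\mathbb P}^2.$$
(If the multipliers are attached to the squared constraints, as in the appendix of KZ, the same line holds with $\rho^2$ in place of $\rho$.)

Since $\|\boldsymbol b\|_{2,\mathbb P}^2=\operatorname{tr}Q\ge\sigma$, we get $\|\beta^*-\widetilde\beta\|\le\sigma^{-1}\sqrt{\rho/\kappa}\,R_2$. By the triangle inequality, for $1\le q\le\infty$,
$$\|\widehat\beta^\top\boldsymbol b-\tau\|_{q,\mathbb P}\le a_q+\sup_w\|\boldsymbol b(w)\|\,\Big(R_{1,n}+\sigma^{-1}\sqrt{\rho/\kappa}\,R_2\Big).$$
Insert this in Lemma 4.1 with $f=\widehat\beta^\top\boldsymbol b$. Parts (i)–(iii) follow from $(x+y+z)^s\le3^s(x^s+y^s+z^s)$, valid for $x,y,z\ge0$ and $s>0$. ∎
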